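\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sg}{\bar\sigma}
\newcommand{\nT}[1]{\|#1\|_{T}}
\newcommand{\nE}[1]{\|#1\|_{\mathbb{E}}}
\allowdisplaybreaks

\title{The Exact Minimax Dynamic Regret of Distributed Online Stochastic
Optimization Over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
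We determine the minimax dynamic regret of smooth, strongly convex online
stochastic optimization over time-varying directed networks, including its
leading constant. Let $n$ agents sample gradients with variance $\sigma^2$, let
the global loss be $\mu$-strongly convex, and let the squared gradient
variation over $T$ rounds be at most $Q$, where $T^{-1/2}\ll Q\ll T$. The
minimax regret is asymptotic to $\frac{c}{2\mu}(\sigma^2T/n)^{2/3}Q^{1/3}$.
Here $c=4^{1/3}$ if the losses may react to the past, and
$c=(12/\pi^2)^{1/3}$ if they are fixed in advance. Neither value depends on the
network, the smoothness constant or the dimension. The lower bounds apply to
centralized algorithms, while the upper bounds allow an adversary to choose the
digraphs after seeing the samples. The first value is attained by the hybrid
stochastic gradient tracking method of Shi, Yuan, Zhu and Wen. The second is
approached by a new method that filters gradients at a delayed copy of the
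iterate. Without the hybrid estimator, the same communication scheme can have
linear regret for every deterministic step-size schedule.
\end{abstract}

\section{Introduction}

In distributed online optimization, a group of agents follows the minimizer of
a changing objective by combining noisy local gradients with messages from
neighbors. Performance is measured by dynamic regret, the cumulative loss in
excess of the round-by-round minima \cite{BGZ,SJ}. Sampling noise, drift and
the network all contribute to it. A basic question is how much regret is
unavoidable, and how much of that is due to the network.

For a single agent, the tradeoff between noise and drift is understood up to
constant factors. Cutler, Drusvyatskiy and Harchaoui \cite{CDH} give tracking
bounds for stochastic gradient methods, and Sahu, Hogan and Wells \cite{SHW}
study the effect of momentum. Under a budget $Q$ on squared variation, the order
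$T^{2/3}Q^{1/3}$ appears in scalar forecasting \cite{BW}. Khodadadian \cite{Kh}
proves it for affine problems, with a lower bound of the same order.

Directed networks are commonly handled by the AB or Push--Pull scheme, which
pairs row-stochastic with column-stochastic weights \cite{Pu,SXK}. For static
objectives, stochastic gradient tracking achieves linear speedup in $n$ on fixed
digraphs \cite{LLY} and on time-varying doubly stochastic networks \cite{Al}.
However, Wang, He, Alghunaim and Yuan \cite{WHAY} show that Push--Pull can lose
this speedup on digraphs of period two. A separate line of work replaces the
sampled gradient by a hybrid, or recursive momentum, estimator \cite{CO,TD}.
It gives sharp statistical guarantees for static single-agent problems
\cite{ROOT} and has been combined with gradient tracking \cite{XKK,DXT}.

The closest work is that of Shi, Yuan, Zhu and Wen \cite{Shi}. Their algorithm,
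TV-HSGT, uses the hybrid estimator in the AB scheme for online problems on
time-varying digraphs. They bound its regret by the squared variation of the
problem plus a multiple of $\beta^2\sigma^2T$, where $\beta$ is the mixing
parameter of the estimator. The multipliers depend implicitly on $\beta$, the
step size and the network. The bound therefore does not determine the best
$\beta$, the resulting rate, or the distance from optimality.

We settle these questions by computing the minimax regret:
\begin{equation}\label{main}
R_T^*=\frac{c+o(1)}{2\mu}\Big(\frac{\sigma^2T}{n}\Big)^{2/3}Q^{1/3},\qquad
c=\begin{cases}
c_{\rm re}:=4^{1/3}\approx1.587&\text{for reactive losses},\\
c_{\rm ob}:=(12/\pi^2)^{1/3}\approx1.067&\text{for oblivious losses}.
\end{cases}
\end{equation}
To our knowledge, neither constant was known for strongly convex optimization
even when $n=1$. Table~\ref{tab} compares the settings.

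\begin{table}[t]
\centering\small
\caption{Comparison with related results}\label{tab}
\begin{tabular}{lllll}
\toprule
Work&Network&Drift?&Linear speedup?&Minimax dynamic regret\\
\midrule
\cite{CDH}&Single agent&Yes&--&Upper bound\\
\cite{Kh}&Single agent (affine maps)&Yes&--&Up to constants\\
\cite{LLY}&Fixed, directed&No&Yes&--\\
\cite{WHAY}&Periodic, directed&No&Can fail&--\\
\cite{Shi}&Time-varying, directed&Yes&Not shown&Upper bound\\
This paper&Adversarial, directed&Yes&Yes&Exact leading term\\
\bottomrule
\end{tabular}
\end{table}

The contributions are the following.
\begin{enumerate}
\item We prove a separation property of the AB scheme. Up to a lower-order
error, the global gradient at every agent's decision is minus the
\emph{uniform} average of the agents' estimation errors. The core argument is
pathwise, so the graphs may depend on the data.
\item We show that TV-HSGT with $\beta=(4nQ/(\sigma^2T))^{1/3}$ is
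asymptotically minimax against reactive losses, among all algorithms.
\item For oblivious losses we construct a delayed-anchor method that comes
arbitrarily close to the smaller constant $c_{\rm ob}$, and we prove the
matching lower bound. The method uses the same samples and messages as TV-HSGT
and needs no regularity of the Hessians.
\end{enumerate}

Several of our tools are classical. Exact minimax constants for squared
smoothness constraints go back to Pinsker \cite{Pin}; see \cite{XL} for
predictive densities. Our oblivious lower bound uses a water-filling prior,
following the link between causal minimax filtering and channel capacity
\cite{NW}. Our reactive environment amplifies the estimation error as in the
Schalkwijk--Kailath feedback code \cite{SK}, and the energy inequality that
matches it is of the kind used in $H_\infty$ filtering \cite{HSK}. Anchor points
come from SVRG \cite{JZ}, and small-gain arguments for gradient tracking from
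\cite{NOS}.

Section~\ref{s:prob} states the problem and Section~\ref{s:alg} the algorithms.
Section~\ref{s:conv} proves \eqref{main}, Section~\ref{s:ex} gives two examples,
and Section~\ref{s:con} concludes. Supporting lemmas are proved in the appendix.

\section{PROBLEM FORMULATION}\label{s:prob}

In rounds $t=0,\dots,T$, agents $i=1,\dots,n$ face the problem
\[
\min_{x\in\mathbb R^d}f_t(x):=\frac1n\sum_{i=1}^nf_{i,t}(x),
\]
whose solution is $x_t^*$. Agent $i$ commits to a decision $x_{i,t}$ and then
draws one sample $\xi_{i,t}$. It may evaluate the sampled gradient
$g_{i,t}(x):=\nabla\hat f_{i,t}(x;\xi_{i,t})$ at several points. The
$\sigma$-algebra $\F_t$ contains everything determined before the samples of
round $t$ are drawn, including $f_{i,t}$ and $x_{i,t}$.

\begin{definition}[Dynamic Regret]
The dynamic regret is
\[
R_T:=\E\sum_{t=1}^T\max_i\big(f_t(x_{i,t})-f_t(x_t^*)\big).
\]
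\end{definition}

By convexity, $R_T$ dominates the regret of the weighted average of decisions
used in \cite{Shi}. Our lower bounds hold for any single decision sequence, so
\eqref{main} is valid for both notions.

\begin{ass}\label{a1}
Each $f_t$ is $\mu$-strongly convex, and $\|\nabla f_{i,0}(0)\|\le G$ for all
$i$, where $\mu,G>0$.
\end{ass}

\begin{ass}\label{a2}
Given $\F_t$, the samples $\xi_{1,t},\dots,\xi_{n,t}$ are independent. There are
$\sigma>0$ and $L\ge\mu$ such that, for all $x,x'$,
\begin{gather*}
\E[g_{i,t}(x)\mid\F_t]=\nabla f_{i,t}(x),\qquad
\E[\|g_{i,t}(x)-\nabla f_{i,t}(x)\|^2\mid\F_t]\le\sigma^2,\\
\E[\|g_{i,t}(x)-g_{i,t}(x')\|^2\mid\F_t]\le L^2\|x-x'\|^2.
\end{gather*}
\end{ass}

\begin{ass}\label{a3}
The variations $q_t:=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|$
satisfy $\sum_{t=0}^{T-1}q_t^2\le Q$ almost surely.
\end{ass}

This is the model of \cite{Shi}, with the initial condition quantified and with
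independence across agents, which any gain in $n$ requires. Each
$\nabla f_{i,t}$ is $L$-Lipschitz, but $f_{i,t}$ need not be convex.

The losses are \emph{oblivious} if the functions $f_{i,t}$ are deterministic.
In general they are \emph{reactive}: they may depend on all earlier samples and
decisions, as with the usual adaptive adversary. Let $R^*_{T,\rm ob}$ and
$R^*_{T,\rm re}$ be the infimum over algorithms of the worst-case $R_T$ in these
two classes. Put
\begin{equation}\label{scales}
\sg^2:=\frac{\sigma^2}{n},\qquad
\omega:=\Big(\frac{Q}{\sg^2T}\Big)^{1/3},\qquad
M:=\sg^2\omega T=(\sg^2T)^{2/3}Q^{1/3},\qquad U:=\omega\sqrt T .
\end{equation}
Then $Q=\omega^2M=\sg^2\omega U^2$ and $M=\sg^2U^2/\omega$. Limits are taken as
$\omega\to0$ and $U\to\infty$, which is the range $T^{-1/2}\ll Q\ll T$. The
dimension may vary arbitrarily, and the other problem parameters are fixed.

\section{PROPOSED ALGORITHMS}\label{s:alg}

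We stack local vectors as the rows of $n\times d$ matrices $x_t,y_t,z_t$. A bar
denotes the uniform average of the rows. Both algorithms use the AB iteration
of \cite{Shi},
\begin{equation}\label{AB}
x_{t+1}=A_t(x_t-\alpha y_t),\qquad y_{t+1}=B_t(y_t+z_{t+1}-z_t),\qquad
x_0=0,\quad y_0=z_0,
\end{equation}
and differ only in the local gradient estimate $z$.

Let $u=(u_{i,t})$ be a sequence of query points, and let $k=(k_j)_{j\ge0}$ be
real weights with $k_0=1$. Define
\begin{equation}\label{Z}
Z_{i,t}[k,u]:=g_{i,t}(u_{i,t})-\sum_{j=1}^tk_j
\big(g_{i,t+1-j}(u_{i,t-j})-g_{i,t-j}(u_{i,t-j})\big).
\end{equation}
For the geometric weights $k^\beta_j:=(1-\beta)^j$, this is the hybrid recursion
\[
Z_{i,t+1}=(1-\beta)\big(Z_{i,t}-g_{i,t+1}(u_{i,t})\big)+g_{i,t+1}(u_{i,t+1}).
\]

\begin{alg}[TV-HSGT \cite{Shi}]\label{alg1}
Run \eqref{AB} with $z_t=Z_t[k^\beta,x]$.
\end{alg}

A \emph{kernel} is a real function $\kappa\in C^2[0,\infty)$ with $\kappa(0)=1$
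that vanishes on some interval $[\ell,\infty)$. Its cost is
\[
J(\kappa):=\int_0^\infty\kappa'(s)^2\,ds+\sup_{u\in\mathbb R}|\hat\kappa(u)|^2,
\qquad \hat\kappa(u):=\int_0^\infty\kappa(s)e^{-\ii us}\,ds .
\]

\begin{alg}[Delayed-anchor HSGT]\label{alg2}
Given a kernel $\kappa$, set $k_j=\kappa(\omega j)$,
$W=\lceil\ell/\omega\rceil$ and $\alpha=\beta=\omega^{3/4}$. Define the anchor
$a_t:=x_{\max\{t-W,0\}}$, and run \eqref{AB} with
\begin{equation}\label{DA}
z_t=Z_t[k^\beta,x]-Z_t[k^\beta,a]+Z_t[k,a].
\end{equation}
\end{alg}

The first two terms of \eqref{DA} estimate the difference between the gradients
at $x_t$ and $a_t$. This difference has little noise, so a short memory is
enough. The last term estimates the gradient at the anchor with a long filter.
The delay matters because, even for oblivious losses, the drift
$\nabla f_{i,t+1}-\nabla f_{i,t}$ depends on where it is evaluated. At $x_t$ it
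can correlate with the noise being filtered, and at $a_t$ it cannot. Each agent
evaluates its sample at four points and stores $O(W)$ vectors.

\begin{ass}\label{a4}
The matrices $A_t$ are row-stochastic and the matrices $B_t$ are
column-stochastic. Both are $\F_{t+1}$-measurable. There are $N\ge1$ and
$\varrho\in(0,1)$ such that all entries of $A_{t+N-1}\cdots A_t$ and
$B_{t+N-1}\cdots B_t$ are at least $\varrho/n$, for every $t$.
\end{ass}

Suppose the digraphs have self-loops, their union over each block of $C_0$
rounds is strongly connected, and all positive weights are at least
$\underline a\in(0,1)$. Then Assumption~\ref{a4} holds with $N=nC_0$ and
$\varrho=\underline a^{N}$. The case $C_0=1$ is the one analyzed in \cite{Shi}.
In both loss models, the matrices of round $t$ may be chosen after the samples
of round $t$ are seen.

\section{CONVERGENCE ANALYSIS}\label{s:conv}

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. For a sequence
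indexed by $0,\dots,T$ or $1,\dots,T$, write
\[
\nT u:=\Big(\sum_t\|u_t\|^2\Big)^{1/2},\qquad
\nE u:=\big(\E\nT u^2\big)^{1/2},\qquad \Delta u_t:=u_t-u_{t-1}.
\]
A sequence $(\nu_t)_{t\ge1}$ is a \emph{martingale difference} if $\nu_t$ is
square-integrable and $\F_{t+1}$-measurable, with $\E[\nu_t\mid\F_t]=0$. The
constants $C,\alpha_0,\alpha_1,\omega_0$ and those hidden in $\lesssim$ depend
only on $n,N,\varrho,\mu,L,\sigma,G$, and on $\kappa$ for
Algorithm~\ref{alg2}. They never depend on $d,T,Q$ or $\alpha$. Gradients grow
at most linearly, so all iterates are square-integrable by induction.

\subsection{Preliminary Lemmas}

For real weights $h=(h_j)_{j\ge0}$, let $(h*u)_t:=\sum_{j=0}^{t-1}h_ju_{t-j}$.
The first lemma is standard. It follows from Parseval's identity and the
orthogonality of martingale differences.

\begin{lemma}\label{l:conv}
For any sequence $u$ and any martingale difference $\nu$,
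\[
\nT{h*u}\le\sup_\vartheta\Big|\sum_jh_je^{-\ii j\vartheta}\Big|\,\nT u
\le\|h\|_1\nT u,\qquad \nE{h*\nu}\le\|h\|_2\nE\nu .
\]
In particular, if $u_t=(1-\gamma)u_{t-1}+p_t+\nu_t$ with $\gamma\in(0,1]$, then
\begin{equation}\label{AR}
\nE u\le\gamma^{-1/2}\big((\E\|u_0\|^2)^{1/2}+\nE\nu\big)+\gamma^{-1}\nE p .
\end{equation}
\end{lemma}

Next, let $u_t$ be square-integrable and $\F_t$-measurable, with $u_0=0$. Write
$\varepsilon_{i,t}:=g_{i,t}-\nabla f_{i,t}$ and
$w_{i,0}:=\varepsilon_{i,0}(0)$. For $1\le t\le T$ define
\[
w^u_{i,t}:=\varepsilon_{i,t}(u_{i,t}),\qquad
\zeta^u_{i,t}:=\varepsilon_{i,t}(u_{i,t})-\varepsilon_{i,t}(u_{i,t-1}),\qquad
b^u_{i,t}:=(\nabla f_{i,t}-\nabla f_{i,t-1})(u_{i,t-1}).
\]
These are the sampling noise, the noise caused by moving the query point, and
the drift.

\begin{lemma}\label{l:err}
The sequences $w^u$ and $\zeta^u$ are martingale differences, $b^u_t$ is
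$\F_t$-measurable, and $\|b^u_{i,t}\|\le q_{t-1}$. Moreover,
\[
\nE{w^u}^2\le n\sigma^2T,\quad \nE{\bar w^u}^2\le\sg^2T,\quad
\nE{\zeta^u}\le L\nE{\Delta u},\quad \nE{w^u-w^{u'}}\le L\nE{u-u'}.
\]
With $h_j:=k_j-k_{j+1}$ and $k^+_j:=k_{j+1}$, the error
$E_{i,t}[k,u]:=Z_{i,t}[k,u]-\nabla f_{i,t}(u_{i,t})$ is
\begin{equation}\label{Egen}
E_t[k,u]=k_tw_0+(h*w^u)_t+(k^+*\zeta^u)_t-(k^+*b^u)_t .
\end{equation}
For $k=k^\beta$ it satisfies $E_0=w_0$ and
\begin{equation}\label{Egeo}
E_t=(1-\beta)(E_{t-1}-b^u_t)+\beta w^u_t+(1-\beta)\zeta^u_t .
\end{equation}
\end{lemma}

\subsection{Main Results}

We use three further lemmas. The first is a deterministic statement about
\eqref{AB} with an arbitrary input $z$. Set
\[
e_{i,t}:=z_{i,t}-\nabla f_{i,t}(x_{i,t}),\qquad
\delta_t:=\max_i\|\nabla f_t(x_{i,t})+\bar e_t\|.
\]

\begin{lemma}\label{l:path}
There is $\alpha_0\in(0,1]$ such that the following holds on every sample path
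when $0<\alpha\le\alpha_0$ and $T\ge2N$. For every sequence $m$ of $n\times d$
matrices with $m_0=0$,
\[
\nT\delta+\alpha^{-1}\nT{\Delta x}\lesssim
S_0:=\alpha^{-1/2}\|z_0\|+\nT m+\alpha^{-1}\big(\sqrt Q+\nT{\Delta(e-m)}\big).
\]
\end{lemma}

\begin{lemma}\label{l:ker}
For every $\epsilon>0$ there is a kernel with $J(\kappa)\le c_{\rm ob}+\epsilon$.
\end{lemma}

A \emph{Gaussian model} is a centered, jointly Gaussian scalar sequence
$(\theta_t,Y_t)_{t=0}^T$ in which $Y_t-\theta_t\sim\mathcal N(0,\sg^2)$ is
independent of $\theta_0,\dots,\theta_t$ and $Y_{<t}:=(Y_0,\dots,Y_{t-1})$.
Write $P_t:=\operatorname{Var}(\theta_t\mid Y_{<t})$.

\begin{lemma}\label{l:gauss}
Let $c\in\{c_{\rm re},c_{\rm ob}\}$. For each fixed $\epsilon\in(0,1)$ there are
Gaussian models such that:
\begin{enumerate}
\item[(a)] $\E\theta_0^2=o(1)$ and
$\max_t\E(\Delta\theta_t)^2\le(1-\epsilon+o(1))Q/T$;
\item[(b)] the covariance matrix of $(\Delta\theta_t)_{t=1}^T$ has spectral norm
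$O(\omega^2)$;
\item[(c)] $\sum_{t=1}^TP_t\ge(c_\epsilon-o(1))M$, where $c_\epsilon\to c$ as
$\epsilon\to0$.
\end{enumerate}
For $c=c_{\rm re}$, $\theta_t$ is a function of $\theta_0$ and $Y_{<t}$. For
$c=c_{\rm ob}$, the sequence $\theta$ is independent of the sequence $Y-\theta$.
\end{lemma}

The following proposition separates estimation from communication.

\begin{proposition}\label{p:sep}
Let Assumptions \ref{a1}--\ref{a4} hold, with $\alpha\le\alpha_0$ and $T\ge2N$.
For either algorithm, suppose $\Delta e=r+\nu$, where $\nu$ is a martingale
difference. Put
\[
X:=\nE{\Delta x},\qquad
S:=\alpha^{-1/2}(1+\nE\nu)+\alpha^{-1}\big(\sqrt Q+\nE r\big).
\]
Then $X\lesssim\alpha S$, $\nE\delta\lesssim S$, and
\begin{equation}\label{sep}
\sqrt{2\mu R_T}\le\nE{\bar e}+CS .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:path} with $m_t=(1-\alpha)m_{t-1}+\nu_t$. Then
$\Delta(e-m)_t=r_t+\alpha m_{t-1}$, and $\nE m\le\alpha^{-1/2}\nE\nu$ by
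\eqref{AR}. Also $\E\|z_0\|^2\le n(G^2+\sigma^2)$. Hence
$(\E S_0^2)^{1/2}\lesssim S$, which gives the first two claims. By strong
convexity,
\[
2\mu\big(f_t(x_{i,t})-f_t(x_t^*)\big)\le\|\nabla f_t(x_{i,t})\|^2
\le(\|\bar e_t\|+\delta_t)^2 .
\]
Minkowski's inequality now gives \eqref{sep}.
\end{proof}

The coefficient of $\nE{\bar e}$ in \eqref{sep} is exactly one. This is what
allows sharp constants to pass through the network.

\begin{thm}[Reactive losses]\label{t:re}
Let Assumptions \ref{a1}--\ref{a4} hold and let $U\ge1$. There is $\alpha_1>0$
such that Algorithm~\ref{alg1}, with $\beta=4^{1/3}\omega$ and
$\beta\le\alpha\le\alpha_1$, satisfies
\[
R_T\le\frac{4^{1/3}M}{2\mu}
\Big[1+C\Big(\sqrt\alpha+\sqrt{\omega/\alpha}+U^{-2}\Big)\Big].
\]
\end{thm}

\begin{proof}
Take $\alpha_1\le\alpha_0$ small enough that $T\ge\omega^{-2}\ge2N$. We omit
the superscript $x$ on $w,\zeta,b$. By \eqref{Egeo}, $\Delta e=r+\nu$ with
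\[
\nu_t=\beta w_t+(1-\beta)\zeta_t,\qquad r_t=-\beta e_{t-1}-(1-\beta)b_t .
\]
Lemma~\ref{l:err} gives $\nE\nu\lesssim U+X$. By \eqref{AR} and \eqref{scales},
$\nE e\lesssim\omega^{-1/2}(U+X)$, so $\nE r\lesssim\sqrt\omega\,(U+X)$. Since
$\omega\le\alpha$, it follows that $S\lesssim\alpha^{-1/2}(U+X)$.
Proposition~\ref{p:sep} then gives $X\lesssim\sqrt\alpha\,(U+X)$. For small
$\alpha_1$ the last term can be absorbed, and
\begin{equation}\label{XS}
X\lesssim\sqrt\alpha\,U,\qquad
S\lesssim U/\sqrt\alpha\lesssim\sqrt{\omega/\alpha}\,\sqrt M .
\end{equation}

We now bound $\bar e$ sharply. The vector $\bar e_{t-1}-\bar b_t$ is
$\F_t$-measurable, so
\[
\E\|\bar e_t\|^2=(1-\beta)^2\,\E\|\bar e_{t-1}-\bar b_t\|^2+\E\|\bar\nu_t\|^2 .
\]
Use $\|e-b\|^2\le(1+\beta/2)\|e\|^2+(1+2/\beta)\|b\|^2$, together with
\[
(1-\beta)^2(1+\beta/2)=1-\tfrac32\beta+\tfrac12\beta^3,\qquad
(1-\beta)^2(1+2/\beta)\le2/\beta .
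\]
Summing over $t$ yields
\[
\tfrac32\beta(1-\beta^2/3)\,\nE{\bar e}^2\le\sg^2+2Q/\beta+\nE{\bar\nu}^2 .
\]
The choice of $\beta$ gives $2Q/\beta=\beta^2\sg^2T/2$. By Lemma~\ref{l:err}
and \eqref{XS},
$\nE{\bar\nu}\le\beta\sg\sqrt T+LX\le\beta\sg\sqrt T(1+C\sqrt\alpha)$. Thus
\[
\nE{\bar e}^2\le\beta\sg^2T\,\big(1+C\sqrt\alpha+CU^{-2}\big).
\]
Since $\beta\sg^2T=4^{1/3}M$, the result follows from \eqref{sep} and
\eqref{XS}.
\end{proof}

\begin{thm}[Oblivious losses]\label{t:ob}
Let Assumptions \ref{a1}--\ref{a4} hold with oblivious losses, and let $\kappa$
be a kernel. There is $\omega_0>0$ such that, for $\omega\le\omega_0$ and
$U\ge1$, Algorithm~\ref{alg2} satisfies
\[
R_T\le\frac{M}{2\mu}\Big[J(\kappa)+C\big(\omega^{1/8}+U^{-1}\big)\Big].
\]
\end{thm}

\begin{proof}
For small $\omega_0$ we have $\alpha\le\alpha_0$ and $T\ge2N$. Write
$e=e'+e''$, where $e'=E[k^\beta,x]-E[k^\beta,a]$ and $e''=E[k,a]$.

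\emph{Step 1: the difference estimator.} The definition of the anchor gives
$\nE{\Delta a}\le X$ and $\nE{x-a}\le WX\lesssim X/\omega$. By \eqref{Egeo},
$e'_0=0$ and $\Delta e'=r'+\nu'$, where
\[
\nu'_t=\beta(w^x_t-w^a_t)+(1-\beta)(\zeta^x_t-\zeta^a_t),\qquad
r'_t=-\beta e'_{t-1}-(1-\beta)(b^x_t-b^a_t).
\]
Recall that $\alpha=\beta=\omega^{3/4}$. Lemma~\ref{l:err} and \eqref{AR} give
\begin{equation}\label{eprime}
\nE{\nu'}\lesssim\omega^{-1/4}X,\qquad
\alpha\nE{e'}+\nE{r'}\lesssim\sqrt Q+\sqrt\alpha\,\omega^{-1/4}X .
\end{equation}

\emph{Step 2: increments of the anchor estimator.} From now on $w,\zeta,b$ refer
to the path $a$. Differencing \eqref{Egen} gives $\Delta e''=r''+\nu''$, where
$\nu''_t=h_0w_t+k_1\zeta_t$ and
\[
r''_t=-h_{t-1}w_0-k_1b_t+\sum_{j=1}^{t-1}
\big[(h_j-h_{j-1})w_{t-j}-h_j(\zeta_{t-j}-b_{t-j})\big].
\]
Since $\kappa$ is $C^2$, we have $|k_j|\lesssim1$, $|h_j|\lesssim\omega$ and
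$|h_j-h_{j-1}|\lesssim\omega^2$. Also $k_j=h_j=0$ for $j\ge W$. By Lemmas
\ref{l:conv} and \ref{l:err},
\[
\nE{\nu''}\lesssim U+X,\qquad
\nE{r''}\lesssim\sqrt\omega+\sqrt Q+\omega^{3/2}\sqrt T+\sqrt\omega X
\lesssim\sqrt\omega\,(U+X).
\]

\emph{Step 3: closing the loop.} Apply Proposition~\ref{p:sep} with $r=r'+r''$
and $\nu=\nu'+\nu''$. Steps 1 and 2 give
$S\lesssim\alpha^{-1/2}(U+\omega^{-1/4}X)$, so
$X\lesssim\omega^{3/8}U+\omega^{1/8}X$. For small $\omega_0$ we absorb the last
term. With \eqref{eprime} and \eqref{scales}, this yields
\begin{equation}\label{rem}
X\lesssim\omega^{3/8}U,\qquad S\lesssim\omega^{1/8}\sqrt M,\qquad
\nE{e'}\lesssim\omega^{1/4}\sqrt M .
\end{equation}
In \eqref{Egen} for $e''$, the first term has norm
$\lesssim\omega^{-1/2}\lesssim\sqrt M/U$. The third has norm
$\lesssim\omega^{-1/2}X\lesssim\omega^{3/8}\sqrt M$. Hence \eqref{sep} and
\eqref{rem} give
\begin{equation}\label{red}
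\sqrt{2\mu R_T}\le\nE{h*\bar w-k^+*\bar b}+C(\omega^{1/8}+U^{-1})\sqrt M .
\end{equation}

\emph{Step 4: the leading term.} Fix $t$ and put $\tau=\max\{t-W,0\}$. The
losses are deterministic, so $(k^+*\bar b)_t$ is a function of
$a_0,\dots,a_{t-1}$ and is $\F_\tau$-measurable. The sum $(h*\bar w)_t$ contains
only terms $\bar w_s$ with $s>\tau$, so its conditional mean given $\F_\tau$ is
zero. The two sums are therefore orthogonal, and Lemma~\ref{l:conv} gives
\begin{equation}\label{orth}
\nE{h*\bar w-k^+*\bar b}^2\le\sg^2T\|h\|_2^2
+Q\sup_{|\vartheta|\le\pi}|D(\vartheta)|^2,\qquad
D(\vartheta):=\sum_{j\ge1}k_je^{-\ii j\vartheta}.
\end{equation}
By Cauchy--Schwarz, $\|h\|_2^2\le\omega\int(\kappa')^2$. To bound $D$, replace
$\kappa(\omega s)$ by $\kappa(\omega\lceil s\rceil)$ in
$\int_0^\infty\kappa(\omega s)e^{-\ii s\vartheta}ds$. This shows that
\[
\Big|D(\vartheta)\int_0^1e^{\ii s\vartheta}ds
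-\omega^{-1}\hat\kappa(\vartheta/\omega)\Big|\le\int|\kappa'| .
\]
For $|\vartheta|\le\pi$ we have
$|1-\int_0^1e^{\ii s\vartheta}ds|\le|\vartheta|/2\le|1-e^{-\ii\vartheta}|$.
Summation by parts gives
$|(1-e^{-\ii\vartheta})D(\vartheta)|\le2\int|\kappa'|$. Thus
$|D(\vartheta)|\le\omega^{-1}\sup|\hat\kappa|+3\int|\kappa'|$. Since
$Q=\omega^2M$, the right side of \eqref{orth} is at most
$(J(\kappa)+C\omega)M$. Substituting in \eqref{red} completes the proof.
\end{proof}

\begin{thm}[Lower bounds]\label{t:low}
Consider any centralized, possibly randomized, algorithm that chooses
$x_t\in\mathbb R^d$ after seeing all functions
$\hat f_{i,s}(\cdot\,;\xi_{i,s})$ with $s<t$. There are losses satisfying
Assumptions \ref{a1}--\ref{a3} for which
\[
\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)\ge(c-o(1))\frac{M}{2\mu},
\]
with $c=c_{\rm re}$ in the reactive class and $c=c_{\rm ob}$ in the oblivious
class. The $o(1)$ is uniform over algorithms and dimensions.
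\end{thm}

\begin{proof}
Fix $\epsilon\in(0,1)$. Let $\xi_{i,t}\sim\mathcal N(0,\sigma^2I_d/d)$ be
independent, and take
\begin{equation}\label{quad}
\hat f_{i,t}(x;\xi_{i,t})=\frac\mu2\|x\|^2-\langle\theta_t+\xi_{i,t},x\rangle,
\qquad Y_t=\theta_t+\bar\xi_t .
\end{equation}
Let the coordinates of $\sqrt d\,(\theta,Y)$ be independent copies of the model
in Lemma~\ref{l:gauss}. Assumption~\ref{a2} holds,
$q_{t-1}=\|\Delta\theta_t\|$, and the regret in round $t$ is
$\|\mu x_t-\theta_t\|^2/(2\mu)$. The differences $\xi_{i,t}-\bar\xi_t$ are
independent of $(\theta,Y)$. Hence $x_t$ is a function of $Y_{<t}$ and of
randomness independent of $(\theta,Y)$.

Let $\mathcal G$ be the event that $\|\theta_0\|\le G$ and
$\nT{\Delta\theta}^2\le Q$. The squared norm of a centered Gaussian vector with
covariance $\Gamma$ has variance
$2\operatorname{tr}\Gamma^2\le2\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma$. By
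(a) and (b), $\nT{\Delta\theta}^2$ therefore has mean at most
$(1-\epsilon+o(1))Q$ and variance $O(\omega^2Q)=O(Q^2/M)$. Since $M\to\infty$,
Chebyshev's inequality gives $\mathbb P(\mathcal G)\to1$.

To obtain admissible losses, follow $\theta$ until its next step would exceed
the budget, and keep it constant from then on. If $\|\theta_0\|>G$, use the zero
sequence instead. On $\mathcal G$ this run agrees with the unmodified one. Its
regret is thus at least
$(2\mu)^{-1}\sum_t\E[1_{\mathcal G}\|\mu x_t-\theta_t\|^2]$, computed in the
unmodified model.

Let $V_t=\theta_t-\E[\theta_t\mid Y_{<t}]$. This centered Gaussian vector is
independent of $(Y_{<t},x_t)$, with $\E\|V_t\|^2=P_t$ and
$\E\|V_t\|^4\le3P_t^2$. Anderson's inequality \cite{An} states that
$\|V_t+v\|$ stochastically dominates $\|V_t\|$ for every fixed $v$. Using also
$\min\{z,B\}\ge z-z^2/(4B)$, we obtain
\[
\E\min\{\|\mu x_t-\theta_t\|^2,P_t/\epsilon\}
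\ge\E\min\{\|V_t\|^2,P_t/\epsilon\}\ge(1-\epsilon)P_t .
\]
Consequently,
\[
\sum_{t=1}^T\E\big[1_{\mathcal G}\|\mu x_t-\theta_t\|^2\big]
\ge\big(1-\epsilon-\mathbb P(\mathcal G^c)/\epsilon\big)\sum_{t=1}^TP_t
\ge\big((1-\epsilon)c_\epsilon-o(1)\big)M .
\]
Now let $\epsilon\to0$. In the oblivious case the modified sequence is
independent of the samples, so one of its deterministic realizations causes at
least the average regret.
\end{proof}

\begin{corollary}[Exact minimax regret]\label{cor}
Under Assumptions \ref{a1}--\ref{a4}, if $T^{-1/2}\ll Q\ll T$, then
\[
R^*_{T,\rm re}\sim\frac{4^{1/3}}{2\mu}
\Big(\frac{\sigma^2T}{n}\Big)^{2/3}Q^{1/3},\qquad
R^*_{T,\rm ob}\sim\frac{(12/\pi^2)^{1/3}}{2\mu}
\Big(\frac{\sigma^2T}{n}\Big)^{2/3}Q^{1/3}.
\]
This holds for centralized algorithms, for distributed algorithms on any given
sequence of networks, and for adversarially chosen networks. If
$d/\log T\to\infty$, it also holds when Assumption~\ref{a3} is replaced by the
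speed limit $q_t\le\sqrt{Q/T}$ for all $t$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{t:re} with $\alpha=\sqrt\omega$, and
from Theorem~\ref{t:ob} with Lemma~\ref{l:ker}. A centralized algorithm can
simulate a distributed one on a given network sequence, so Theorem~\ref{t:low}
gives the lower bounds.

The speed limit implies Assumption~\ref{a3}, so only its lower bound needs
proof. In the proof of Theorem~\ref{t:low}, $\|\Delta\theta_t\|^2$ is a
$\chi^2_d/d$ variable multiplied by at most $(1-\epsilon+o(1))Q/T$. It exceeds
$Q/T$ with probability at most $e^{-\gamma d}$, for some
$\gamma=\gamma(\epsilon)>0$. By a union bound, $\mathbb P(\mathcal G)\to1$
remains true when $\mathcal G$ also requires the speed limit. Freeze $\theta$
before the first violation and repeat the argument.
\end{proof}

\begin{remark}
The network costs nothing at leading order, even if it reacts to the data.
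Allowing the \emph{losses} to react multiplies the minimax regret by
$(\pi^2/3)^{1/3}\approx1.487$. The two proofs show the reason. A reactive
environment aligns its drift with the current estimation error, whereas the
delayed anchor makes the drift of an oblivious environment orthogonal to the
noise.
\end{remark}

\begin{remark}
The tunings in Corollary~\ref{cor} use only the number $\omega$, and no
knowledge of $\mu$, $L$, $N$ or $\varrho$. The remainder constants do depend on
these quantities. Since $1/\varrho$ can be exponential in $n$, the leading term
may dominate only at long horizons on badly unbalanced networks. We make no
claim that the remainders are optimal.
\end{remark}

\section{Analytical Examples}\label{s:ex}

\subsection{Push--Pull Without the Hybrid Estimator}

With $\beta=1$, Algorithm~\ref{alg1} is stochastic Push--Pull. We show that a
data-dependent network can force linear regret on a static problem, for every
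deterministic sequence of step sizes $\alpha_t$.

Take $n=2$, $d=1$, $f_{i,t}(x)=(x+b)^2/2$ and $g_{i,t}(x)=x+b+\xi_{i,t}$. The
samples are standard normal and $b=\E|\bar\xi_0|/9>0$. Let
$B_t=(\frac23,\frac13)^\top\one^\top$, and let both rows of $A_t$ equal
$(\frac12-s_t,\frac12+s_t)$, where
\[
s_0=\tfrac1{18}\operatorname{sign}(\xi_{1,0}-\xi_{2,0}),\qquad
s_t=\tfrac16\operatorname{sign}(\bar\xi_t)\quad(t\ge1).
\]
Assumption~\ref{a4} holds with $N=1$ and $\varrho=2/3$. The agents share one
decision $x_t$, which satisfies
\[
x_1=-\alpha_0\big(b+\bar\xi_0-\tfrac1{18}|\xi_{1,0}-\xi_{2,0}|\big),\qquad
x_{t+1}=x_t-\alpha_t\big(1-\tfrac19\operatorname{sign}\bar\xi_t\big)
(x_t+b+\bar\xi_t)\quad(t\ge1).
\]
Thus $\E x_1=0$ and $\E x_{t+1}=(1-\alpha_t)\E x_t=0$. Jensen's inequality gives
$R_T\ge b^2T/2$. Theorem~\ref{t:re} applies on the same network, and with $Q=1$
it gives regret $O(T^{2/3})$ for TV-HSGT.

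\subsection{Geometric Weights Under Oblivious Drift}

Take \eqref{quad} with $d=1$ and $\theta_t=t\sqrt{Q/T}$. Run
Algorithm~\ref{alg1} with $\omega\ll\alpha\ll1$ and $\beta=\lambda\omega$, for a
fixed $\lambda>0$. Here $\zeta=0$, and \eqref{Egeo} becomes
\[
\bar e_t=(1-\beta)\big(\bar e_{t-1}+\sqrt{Q/T}\big)-\beta\bar\xi_t .
\]
Adding variance and squared mean gives
$\nE{\bar e}^2=(\lambda/2+\lambda^{-2}+o(1))M$. The proof of \eqref{XS} applies
to any fixed $\lambda$, so $\nE\delta=o(\sqrt M)$. For these losses
$2\mu(f_t(x)-f_t(x_t^*))=|f_t'(x)|^2$, and therefore
\[
2\mu R_T/M\longrightarrow\lambda/2+\lambda^{-2}\ge3\cdot4^{-2/3}\approx1.191 .
\]
No choice of $\lambda$ reaches $c_{\rm ob}\approx1.067$. This is why
Algorithm~\ref{alg2} uses a different filter.

\section{Conclusion}\label{s:con}

We have found the exact leading term of the minimax dynamic regret for
distributed strongly convex stochastic optimization, for both reactive and
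oblivious losses. On every uniformly mixing time-varying directed network it
equals the centralized value. TV-HSGT attains the reactive value, and filtering
at a delayed anchor approaches the oblivious one. Both methods are tuned with
the ratio of drift to noise. Attaining the same constants without that knowledge
is a natural next problem.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{l:err}}

The martingale properties and norm bounds follow from Assumption~\ref{a2}.
Independence across agents gives the bound on $\bar w^u$, and the last two bounds
use that a variance is at most the second moment. The bound on $b^u$ is the
definition of $q_{t-1}$.

Omit the agent index and the superscript $u$. For $s\ge1$,
\[
g_s(u_{s-1})-g_{s-1}(u_{s-1})=b_s+w_s-\zeta_s-w_{s-1}.
\]
Substituting in \eqref{Z} gives
\[
E_t=w_t-\sum_{j=1}^tk_j(w_{t+1-j}-w_{t-j})+\sum_{j=1}^tk_j(\zeta-b)_{t+1-j}.
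\]
Since $k_0=1$, the coefficient of $w_{t-j}$ is $h_j$ for $j<t$, and that of
$w_0$ is $k_t$. This is \eqref{Egen}. For $k=k^\beta$ we have
$h_j=\beta(1-\beta)^j$ and $k_j^+=(1-\beta)^{j+1}$, which gives \eqref{Egeo}.
\qed

\section{Proof of Lemma \ref{l:path}}

Define stochastic vectors by
\[
\phi_T=\one/n,\quad\phi_t^\top=\phi_{t+1}^\top A_t,\qquad
\psi_0=\one/n,\quad\psi_{t+1}=B_t\psi_t .
\]
The vector $\phi_t$ depends on future matrices. This is harmless because the
proof takes no expectations. By Assumption~\ref{a4}, the entries of $\psi_t$
are at least $\varrho/n$ for $t\ge N$. The same holds for $\phi_t$ when
$t\le T-N$. Since $T\ge2N$, we get
$\eta_t:=n\phi_t^\top\psi_t\in[\varrho,n]$ for every $t$. Set
\[
\hat x_t=x_t^\top\phi_t,\qquad \tilde x_t=x_t-\one\hat x_t^\top,\qquad
\tilde y_t=y_t-\psi_t\one^\top z_t .
\]

\emph{Step 1: consensus and tracking errors.} A product of $N$ consecutive
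matrices $A_t$ equals $\varrho\one\one^\top/n$ plus $1-\varrho$ times a
row-stochastic matrix. It therefore contracts $\max_{i,j}\|u_i-u_j\|$ by the
factor $1-\varrho$, and no single $A_t$ increases this quantity. Likewise, on
matrices with $\one^\top u=0$, a product of $N$ consecutive $B_t$ contracts
$\sum_i\|u_i\|$ by $1-\varrho$, and no single $B_t$ increases it.

From \eqref{AB} we have $\one^\top\tilde y_t=0$ and
\begin{gather*}
x_t=-\alpha\sum_{s<t}A_{t-1}\cdots A_sy_s,\qquad
\Delta x_{t+1}=(A_t-I)\tilde x_t-\alpha A_ty_t,\\
\tilde y_{t+1}=B_t\tilde y_t+B_t(I-\psi_t\one^\top)\Delta z_{t+1}.
\end{gather*}
Apply Lemma~\ref{l:conv} with the summable weights
$(1-\varrho)^{\lfloor j/N\rfloor}$. This gives
\begin{equation}\label{B1}
\nT{\tilde x}+\nT{\Delta x}\lesssim\alpha\nT y,\qquad
\nT{\tilde y}\lesssim\|z_0\|+\nT{\Delta z}.
\end{equation}
Moreover,
$\nT{\Delta z}\le L\nT{\Delta x}+\sqrt{nQ}+\nT{\Delta(e-m)}+2\nT m$. For
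$\alpha\le1$ it follows that
\begin{equation}\label{B2}
\nT{\tilde y}\lesssim S_0+\alpha\nT y .
\end{equation}

\emph{Step 2: a contracting residual.} Let
$v_t=\nabla f_t(\hat x_t)+\bar e_t-\bar m_t$. Then $v_0=\bar z_0$, and
smoothness gives
\begin{equation}\label{B3}
\|\bar z_t-v_t\|\lesssim\|m_t\|+\|\tilde x_t\| .
\end{equation}
The weighted average evolves as
$\hat x_{t+1}=\hat x_t-\alpha\eta_t\bar z_t-\alpha\tilde y_t^\top\phi_t$. Hence
\[
\|\hat x_{t+1}-(\hat x_t-\alpha\eta_tv_t)\|
\lesssim\alpha\big(\|m_t\|+\|\tilde x_t\|+\|\tilde y_t\|\big).
\]
If $\alpha\le\mu/(nL^2)$, strong convexity and smoothness imply
\[
\|v_t+\nabla f_t(\hat x_t-\alpha\eta_tv_t)-\nabla f_t(\hat x_t)\|^2
\le(1-2\alpha\eta_t\mu+\alpha^2\eta_t^2L^2)\|v_t\|^2
\le(1-\alpha\varrho\mu)\|v_t\|^2 .
\]
Since $v_{t+1}=v_t+\nabla f_{t+1}(\hat x_{t+1})-\nabla f_t(\hat x_t)
+\Delta(\bar e-\bar m)_{t+1}$, the last two displays give
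\[
\|v_{t+1}\|\le(1-\alpha\varrho\mu/2)\|v_t\|
+C\alpha\big(\|m_t\|+\|\tilde x_t\|+\|\tilde y_t\|\big)
+q_t+\|\Delta(e-m)_{t+1}\| .
\]
Unroll this recursion and apply Lemma~\ref{l:conv}. With \eqref{B1} and
\eqref{B2}, we obtain
\begin{equation}\label{B4}
\nT v\lesssim S_0+\nT{\tilde x}+\nT{\tilde y}\lesssim S_0+\alpha\nT y .
\end{equation}

\emph{Step 3: small gain.} We have $y_t=\tilde y_t+n\psi_t\bar z_t^\top$.
Thus \eqref{B1}--\eqref{B4} give $\nT y\lesssim S_0+\alpha\nT y$, and
$\nT y\lesssim S_0$ when $\alpha_0$ is small. The bound on $\Delta x$ follows
from \eqref{B1}. The bound on $\delta$ follows from
$\delta_t\le\|v_t\|+\|m_t\|+L\|\tilde x_t\|$. \qed

\section{Proof of Lemma \ref{l:ker}}

For an integer $m\ge0$, let
\[
D_m(p)=\prod_{j=1}^m\big(p-\ii e^{\ii\pi j/(m+1)}\big).
\]
The roots have negative real parts and are closed under conjugation, so $D_m$ is
a real polynomial. For $u\in\mathbb R$,
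\[
|D_m(\ii u)|^2=\frac{u^{2m+2}-1}{u^2-1}=1+u^2+\dots+u^{2m}=:\Pi_m(u).
\]
Minus the sum of the roots is
$\lambda_m:=\sum_{j=1}^m\sin\frac{\pi j}{m+1}=\cot\frac{\pi}{2m+2}$.

For $m\ge1$, let $\kappa_m$ be the function with Laplace transform
$D_{m-1}/D_m$. It is real and is a finite sum of decaying complex exponentials.
Expanding the transform at infinity gives $\kappa_m(0)=1$ and
$-\kappa_m'(0)=\lambda_m-\lambda_{m-1}$. Also
$|\hat\kappa_m|^2=\Pi_{m-1}/\Pi_m\le1$.

The Fourier transform of $-\kappa_m'1_{[0,\infty)}$ is
$H(u)=1-\ii u\hat\kappa_m(u)$. Since $|1-H|^2=u^2\Pi_{m-1}/\Pi_m=1-1/\Pi_m$, we
have
\[
|H|^2=2\operatorname{Re}H-1/\Pi_m .
\]
In particular $2\operatorname{Re}H$ is integrable. It is the Fourier transform
of the continuous function $s\mapsto-\kappa_m'(|s|)$. Parseval's identity and
Fourier inversion at $s=0$ give
\[
I_m:=\int_0^\infty(\kappa_m')^2
=\lambda_m-\lambda_{m-1}-\frac1{2\pi}\int_{\mathbb R}\frac{du}{\Pi_m(u)} .
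\]
As $m\to\infty$, $\lambda_m-\lambda_{m-1}\to2/\pi$, and $1/\Pi_m(u)$ decreases
to $(1-u^2)_+$. Hence $I_m\to\frac2\pi-\frac2{3\pi}=\frac4{3\pi}$.

The rescaled function $s\mapsto\kappa_m(\gamma s)$ has cost at most
$\gamma I_m+\gamma^{-2}$. For $\gamma=(2/I_m)^{1/3}$ this equals
$3(I_m/2)^{2/3}$, which tends to $(12/\pi^2)^{1/3}$.

Finally, fix a large $m$ and multiply by $\chi(s/\ell)$, where $\chi$ is smooth,
equals one near zero, and vanishes on $[1,\infty)$. The product is a kernel. As
$\ell\to\infty$, it converges to $\kappa_m(\gamma\,\cdot)$ in $L^1$ and its
derivative converges in $L^2$. Its cost therefore converges as well. \qed

\section{Proof of Lemma \ref{l:gauss}}

\emph{Reactive model.} Set $\lambda=((1-\epsilon)/2)^{1/3}\omega$ and
$P=\sg^2((1+\lambda)^2-1)$. Draw $\theta_0\sim\mathcal N(0,P)$ and define
\[
\theta_{t+1}=\theta_t+\lambda V_t,\qquad V_t=\theta_t-\E[\theta_t\mid Y_{<t}].
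\]
The target thus moves away from its best prediction. By induction the model is
jointly Gaussian, and Gaussian conditioning gives
\[
V_{t+1}=(1+\lambda)\frac{\sg^2V_t-P_t(Y_t-\theta_t)}{P_t+\sg^2},\qquad
P_{t+1}=(1+\lambda)^2\frac{P_t\sg^2}{P_t+\sg^2}.
\]
Since $P+\sg^2=(1+\lambda)^2\sg^2$, we obtain $P_t=P$ for all $t$ and
$\E[V_sV_t]=P(1+\lambda)^{-|t-s|}$.

Now $\E\theta_0^2=P\to0$ and
$\E(\Delta\theta_t)^2=\lambda^2P=(2+\lambda)\lambda^3\sg^2$. As
$Q/T=\sg^2\omega^3$, this proves (a). The covariance matrix of the increments
has row sums at most $2\lambda(1+\lambda)P=O(\omega^2)$, which proves (b).
Finally, $TP\ge2\lambda\sg^2T=(4(1-\epsilon))^{1/3}M$, which proves (c).

\emph{Oblivious model.} Set
\[
T'=T+1,\qquad \lambda=\Big(\frac{3(1-\epsilon)}{16\pi^2}\Big)^{1/3}\omega,
\qquad K=\lfloor\lambda T'\rfloor .
\]
Then $K\to\infty$ and $K/T'\to0$. Let $(\theta_0,\dots,\theta_T)$ be centered
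Gaussian and independent of the noise. Give it the circulant covariance $\Sigma$
whose eigenvalue at the frequencies $\pm2\pi j/T'$ is
\[
v_j=\sg^2(K^2/j^2-1)\qquad(\epsilon K\le j\le K),
\]
and whose other eigenvalues vanish. Then
$\E\theta_0^2\le2K\sg^2/(\epsilon^2T')\to0$.

The cyclic increments have a circulant covariance with eigenvalues
\[
4\sin^2(\pi j/T')\,v_j\le4\pi^2\sg^2(K^2-j^2)/(T')^2=O(\omega^2).
\]
Passing to a principal submatrix proves (b). Averaging these eigenvalues gives
\[
\E(\Delta\theta_t)^2\le\frac{8\pi^2\sg^2}{(T')^3}\sum_{j=1}^K(K^2-j^2)
\le\frac{16\pi^2}{3}\sg^2\lambda^3=(1-\epsilon)\frac QT ,
\]
which proves (a).

The determinant of the covariance of $Y$ is the product of its successive
conditional variances $\sg^2+P_t$. Since $z\ge\log(1+z)$,
\[
\sum_{t=0}^T\frac{P_t}{\sg^2}\ge\log\det(I+\Sigma/\sg^2)
=4\sum_{\epsilon K\le j\le K}\log\frac Kj
=(4+o(1))\,\lambda T\int_\epsilon^1\log\frac1u\,du .
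\]
As $P_0=o(1)$, (c) holds with
$c_\epsilon=(12(1-\epsilon)/\pi^2)^{1/3}\int_\epsilon^1\log(1/u)\,du$. This
tends to $c_{\rm ob}$ as $\epsilon\to0$. \qed

\end{document}
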